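# Optimal estimation of the Sinkhorn divergence between Gaussian processes from few values of their sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many sampling points, sample paths and function values are needed to estimate, to high accuracy, the Sinkhorn divergence between centered Gaussian processes with bounded covariance functions. For $N$ paths observed at $m$ random points, Minh obtained the rate $\epsilon^{-1}(m^{-1/2}+N^{-1/2})$ with an estimator that uses all $2mN$ values. We construct an estimator that reads only $n$ of these values. For $\epsilon\le1$, its error at confidence $1-\delta$ is of order
$$\sqrt{\log(2/\delta)}\,\big(m^{-1/2}+N^{-1/2}+\epsilon^{-1/4}n^{-1/2}\big),$$
once this quantity is below a constant multiple of $\epsilon/\sqrt{\log(2/\epsilon)}$. We prove a matching lower bound for all nonadaptive designs, jointly in $m,N,n,\epsilon,\delta$. Adaptive designs can gain at most a factor $(\log n)^{1/4}$. The main tool is an exactly unbiased estimator of a Fredholm determinant with bounded relative variance.

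## 1. Introduction

This work concerns the amount of data needed to estimate the Sinkhorn divergence between two centered Gaussian processes. We count three resources: the number $m$ of sampling points, the number $N$ of paths, and the number $n$ of function values that are actually measured.

Optimal transport distances are used in functional data analysis to compare covariance operators [14, 19]. Entropic regularization with parameter $\epsilon>0$ improves the sample complexity of optimal transport, with constants that deteriorate as $\epsilon\to0$ [8, 15]. For Gaussian processes, Minh [1] proved the dimension-independent rate $\epsilon^{-1}(m^{-1/2}+N^{-1/2})$. In terms of the number $n=2mN$ of measurements, this is at best $\epsilon^{-1}n^{-1/4}$. We show that the optimal rate is $\epsilon^{-1/4}n^{-1/2}$.

**Contributions of this work.** For this summary, let the kernels be bounded by $1$, let $\epsilon\le1$, and let the target accuracy $\eta$ be at most a small constant times $\epsilon/\sqrt{\log(2/\epsilon)}$.

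1. We express the divergence through Fredholm determinants. We estimate these without bias, and with bounded relative variance, from sparsely read paths (Section 3).
2. On the data of [1], we reach accuracy $\eta$ with $O(\eta^{-2})$ points and paths and $O(\epsilon^{-1/2}\eta^{-2})$ values. The guarantee in [1] requires of order $\epsilon^{-2}\eta^{-2}$ points and paths and $\epsilon^{-4}\eta^{-4}$ values. The dependence of the error on the confidence improves from $\delta^{-2}$ to $\sqrt{\log(2/\delta)}$ (Section 4).
3. We prove that all three counts are optimal for nonadaptive designs, and optimal up to a logarithm for adaptive ones. In particular, every method that reads a full $m\times N$ array needs of order $\eta^{-4}$ values (Section 5).

**Notation.** The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The Euclidean norm is $|\cdot|$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We write $e_k(B)$ for the $k$-th elementary symmetric function of the eigenvalues of $B$, and $(b)_k=b!/(b-k)!$. The letter $C$ denotes absolute constants that may change between occurrences. The absolute constants $C_1,C_2,c_0$ are fixed.

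*The proofs are collected in Section 6. Section 7 contains two lemmas on random determinants.*

## 2. Background and previous work

For probability measures on a separable Hilbert space, let $\mathrm{OT}^\epsilon(\mu_1,\mu_2)$ be the minimum of $\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\,\|\,\mu_1\otimes\mu_2)$ over all couplings $\gamma$. The Sinkhorn divergence is
$$\mathrm S_2^\epsilon(\mu_1,\mu_2)=\mathrm{OT}^\epsilon(\mu_1,\mu_2)-\tfrac12\mathrm{OT}^\epsilon(\mu_1,\mu_1)-\tfrac12\mathrm{OT}^\epsilon(\mu_2,\mu_2).$$
Put $c=4/\epsilon$. For a trace class operator $R$ with singular values $\sigma_l$, define
$$\Phi(R)=\sum_lf(\sigma_l),\qquad f(\sigma)=\frac1c\Big[\sqrt{1+c^2\sigma^2}-1-\log\frac{1+\sqrt{1+c^2\sigma^2}}2\Big].$$

**Theorem 2.1 (Closed form for Gaussian measures, [16]; see [1, Theorem 2.1]).** *For positive trace class operators $\Sigma_1,\Sigma_2$,*
$$\mathrm S_2^\epsilon[\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)]=\Phi(\Sigma_1)+\Phi(\Sigma_2)-2\Phi(\Sigma_1^{1/2}\Sigma_2^{1/2}).$$

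The function $f$ is even, with $f(0)=0$ and $f'(\sigma)=c\sigma/(1+\sqrt{1+c^2\sigma^2})$. Hence, for $\sigma\ge0$,
$$\tfrac13\min\{1,c\sigma\}\le f'(\sigma)\le\min\{1,c\sigma/2\},\qquad 0\le f''(\sigma)\le c/2.\tag{2.1}$$

**Related work.** The closest results are Theorems 4.5 and 5.3 of Minh [1], which build on [16, 17]. Mallasto [13] reported the rate $\epsilon^{-1}m^{-1/2}$ for known covariance matrices. We know of no published improvement of these rates.

For the unregularized distance between fully observed Gaussian vectors in $\mathbb R^d$, Chen, Li, Tian and Zhu [4] found the optimal sample size when one distribution is known. Odunlami [18] gave an unbiased estimator that needs more than $2d$ samples and, like ours, undoes known multiplicative biases component by component. Bleistein, Bellet and Josse [3] analyzed a plug-in estimator with missing entries. These three results are finite-dimensional. Khetan and Oh [10] estimated spectral sums of a matrix from few entries, using unbiased moment estimates and polynomial approximation.

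Several of our ingredients are known. Dereziński, Liang and Mahoney [5] showed that determinant and expectation commute for Poisson sums of rank-one matrices; see also determinantal averaging [6]. Removing a truncation bias with one randomly chosen term is the device of Rhee and Glynn [20]. Our lower bound uses the fact, familiar from [9, 11], that a dense signal in $d$-dimensional regression cannot be detected from much fewer than $\sqrt d$ observations. The main new steps are the variance bound in Proposition 3.3 and the information bound in Lemma 6.2.

## 3. Kernels, Fredholm determinants, and Gaussian processes

The following assumptions are in force throughout.

1. **Assumption 1.** $T$ is a $\sigma$-compact metric space with a Borel probability measure $\nu$.
2. **Assumption 2.** $K^1,K^2$ are continuous, symmetric, positive semidefinite kernels on $T$, with $\sup_xK^i(x,x)\le\kappa^2$.
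3. **Assumption 3.** The paths $\xi^i_k\sim\mathrm{GP}(0,K^i)$, for $i=1,2$ and $k\ge1$, are independent and jointly measurable.

Let $C_{K^i}$ be the integral operator of $K^i$ on $L^2(T,\nu)$. Define
$$S=\mathrm S_2^\epsilon[\mathcal N(0,C_{K^1}),\mathcal N(0,C_{K^2})],\qquad\theta=\max\Big\{1,\frac{\kappa^2}\epsilon\Big\},\qquad\alpha=\min\Big\{\kappa^2,\frac{\kappa^4}\epsilon\Big\}.$$
Thus $\alpha\theta=\kappa^4/\epsilon$. Dividing the paths by $\kappa$ and $\epsilon$ by $\kappa^2$ divides $S$ by $\kappa^2$. *We therefore take $\kappa=1$ in the rest of this section, in the algorithm, and in all proofs.*

Fix $i,j\in\{1,2\}$, and let $\sigma_l$ be the singular values of $C_{K^i}^{1/2}C_{K^j}^{1/2}$. Both factors have Hilbert–Schmidt norm at most $1$, so $\sum_l\sigma_l\le1$. Put
$$F_{ij}=\sum_lf(\sigma_l),\qquad D(t)=\prod_l(1+t^2\sigma_l^2)=\sum_{k\ge0}a_kt^{2k}.$$
Then $S=F_{11}+F_{22}-2F_{12}$.

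**Proposition 3.1 (Determinant representation).** *We have $0\le F_{ij}\le\alpha$, $0\le a_k\le1/k!^2$, and $0\le\log D(t)\le\min\{t,t^2\}$ for $t\ge0$. Moreover,*
$$F_{ij}=\frac1\pi\int_0^c\log D(t)\,\frac{\sqrt{1-t^2/c^2}}{t^2}\,dt.\tag{3.1}$$

A *reading* is the measurement of one value $\xi^i_k(x)$. We estimate $D$ from few readings as follows.

**Definition 3.2 (Block of integer size $b\ge64$).**

1. Take $b$ unused paths $\xi_1,\dots,\xi_b$ of process $i$, and $b$ further unused paths $\zeta_1,\dots,\zeta_b$ of process $j$.
2. Put $\mu=6b^2$. Draw a list of $\mathrm{Poisson}(\mu)$ many independent points from $\nu$. At each listed point $x$, read each of the $2b$ paths independently with probability $b^{-1/2}$. Let $u_x,v_x\in\mathbb R^b$ hold the readings of the $\xi$'s and of the $\zeta$'s, with zeros in the unread positions. Set $A=\mu^{-1}\sum_xu_xv_x^T$.
3. Repeat step 2 independently, with the same paths, to obtain $A'$. Expand
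$$P(\tau)=\det(I+\tau^2A'^TA)=\sum_{k=0}^bP_k\tau^{2k}.$$
4. Draw $J\ge1$ with $\mathbb P(J=r)=2^{-r}$, and put $k=b+J$. Take $k$ new paths $\xi_l$, $k$ new paths $\zeta_l$, and independent points $x_1,\dots,x_k,y_1,\dots,y_k$ from $\nu$. Read all these paths at all these points, and set
$$W_k=k!^{-4}\det[\xi_l(x_r)]\,\det[\zeta_l(x_r)]\,\det[\xi_l(y_r)]\,\det[\zeta_l(y_r)].$$

The output of the block is the polynomial
$$\widehat D(t)=\sum_{k=0}^b\Big(\frac{b^k}{(b)_k}\Big)^2P_k\,t^{2k}+2^JW_{b+J}\,t^{2(b+J)}.\tag{3.2}$$

In expectation, a block uses $O(b)$ paths, $O(b^2)$ points, $O(b^{5/2})$ readings and $O(b^3)$ arithmetic operations.

**Proposition 3.3 (Unbiased estimation with bounded relative variance).** *For $0\le t\le b/64$,*
$$\mathbb E\widehat D(t)=D(t),\qquad\operatorname{Var}\widehat D(t)\le C_1D(t)^2.$$
*If $b=64$, then also $\operatorname{Var}\widehat D(t)\le C_1t^4D(t)^2$.*

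## 4. Estimation of Sinkhorn divergence from finite samples

**Main goal.** *Let $\mathbf X=(x_1,\dots,x_m)$ be sampled independently from $\nu$. We want to estimate $S$ from at most $n$ entries of the two $m\times N$ data matrices $[\xi^i_k(x_r)]$.*

By [1, Theorem 5.3], the plug-in estimator, which reads every entry, has error at most
$$C\alpha\theta\Big[\frac{\log(2/\delta)}m+\sqrt{\frac{\log(2/\delta)}m}+\frac1{\delta^2\sqrt N}\Big]\tag{4.1}$$
with probability at least $1-\delta$. Our bounds are stated in terms of the *effective sample size*
$$s=\frac{\min\{m,\ N,\ n/\sqrt\theta\}}{\log(2/\delta)}.\tag{4.2}$$

Let $L\ge0$ be the least integer with $2^L\ge c$, so that $\theta\le2^L\le8\theta$. Put $I_0=(0,1]$ and $I_l=(2^{l-1},2^l]$ for $l\ge1$. For $0\le l\le L$, define
$$s_0=\frac s{224\,C_2},\qquad w_l=(1+\min\{l,L-l\})^3,\qquad r_l=\lceil s_0w_l4^{-l}\rceil.$$
The constant $C_2\ge1$ is specified in (6.6).

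**Algorithm 1.** If $s_0<4^L$, return $\widehat S=0$. Otherwise let $\widehat S$ be the median of independent runs on disjoint sets of paths. The number of runs is the least odd integer that is at least $4\log(2/\delta)$. All blocks draw their points from the empirical measure $\nu_{\mathbf X}$. One run proceeds as follows.

1. For each $(i,j)\in\{(1,1),(2,2),(1,2)\}$ and each $l\le L$, plan $r_l$ groups of $\lceil32C_1\rceil$ independent blocks of size $2^{l+6}$.
2. If the plan needs more than $32C_2s_0$ paths or more than $32C_2s_0\sqrt\theta$ readings, cancel the run and output $0$.
3. For $t\in I_l$, average $\widehat D(t)$ within each group of level $l$. Let $\mathrm{mean}(t)$ and $\mathrm{med}(t)$ be the mean and a median of these $r_l$ averages. Set
$$\hat\ell(t)=\min\Big\{t,\ t^2,\ \log\max\{1,\ \tfrac12\mathrm{med}(t),\ \mathrm{mean}(t)\}\Big\}.$$
4. Define $\widehat F_{ij}$ by (3.1) with $\hat\ell$ in place of $\log D$. Output $\widehat F_{11}+\widehat F_{22}-2\widehat F_{12}$.

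**Theorem 4.1 (Estimation of Sinkhorn divergence from $n$ entries of the data matrices).** *Let $\epsilon>0$, $0<\delta<1$ and $m,N,n\ge1$. Algorithm 1 reads at most $n$ entries of the data matrices, and their positions are independent of the data. With probability at least $1-\delta$,*
$$|\widehat S-S|\le C\alpha\Big[\frac1{\sqrt s}+\exp\Big(-\frac s{C\theta^2}\Big)\Big].\tag{4.3}$$
*In particular, if $s\ge C\theta^2\log(2\theta)$, then*
$$|\widehat S-S|\le C\alpha\sqrt{\Big(\frac1m+\frac1N+\frac{\sqrt\theta}n\Big)\log\frac2\delta}.\tag{4.4}$$
*Both bounds remain true if the readings carry additive i.i.d. centered errors of variance at most $\kappa^2$, independent of everything else, with a new error for every reading.*

**Discussion.** Take $n=\lceil\sqrt\theta\min\{m,N\}\rceil$, so that the number of readings is linear in the sample size. Since $e^{-z}\le z^{-1/2}$, the right side of (4.3) is at most $C\alpha\theta/\sqrt s$. Up to an absolute constant, it is therefore never larger than (4.1).

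Since $|S|\le2\alpha$, the bound (4.1) is informative only when $s$ is at least of order $\theta^2$. Once $s$ exceeds this threshold by a factor $\log(2\theta)$, (4.4) improves on (4.1) by the whole factor $\theta$.

Computing all block polynomials takes $O(\theta\min\{m,N\})$ operations in expectation. What remains is one-dimensional integration. We have not optimized the absolute constants.

When the covariance matrices are known, as in [1, Theorem 4.5], the readings can be simulated. The number of matrix entries needed is then linear in $m$.

**Corollary 4.2 (Estimation from finite covariance matrices).** *Given the Gram matrices $K^1[\mathbf X]$ and $K^2[\mathbf X]$, the bound (4.3) can be attained with $s=m/\log(2/\delta)$ by inspecting $O(\theta^2m)$ entries in expectation.*

## 5. Lower bounds for the estimation of Sinkhorn divergence

A *procedure with budget $(m,N,n)$* makes at most $n$ readings, at no more than $m$ distinct points, on no more than $N$ paths of each process. It knows $\nu,\kappa,\epsilon,\delta$, may be randomized, and may choose its points freely. It is *nonadaptive* if the list of positions it reads is independent of the paths.

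**Theorem 5.1 (Lower bound).** *Let $T=[0,1]$ with Lebesgue measure, let $\epsilon>0$ and $0<\delta\le1/8$, and let the readings be exact. For every nonadaptive procedure with budget $(m,N,n)$, there are $C^\infty$ kernels satisfying Assumption 2, with $K^2=0$, such that*
$$\mathbb P\big(|\widehat S-S|\ge c_0\,\alpha\min\{1,s^{-1/2}\}\big)>\delta.$$
*The same holds for adaptive procedures if $n/\sqrt\theta$ in (4.2) is replaced by $n\sqrt{\log(2n)/\theta}$.*

Theorems 4.1 and 5.1 together give the following.

**Corollary 5.2 (Minimax rate).** *In the setting of Theorem 5.1, let $s\ge C\theta^2\log(2\theta)$. The smallest error that a nonadaptive procedure with budget $(m,N,n)$ can guarantee with probability $1-\delta$, over all kernels satisfying Assumption 2, is*
$$\alpha\sqrt{\Big(\frac1m+\frac1N+\frac{\sqrt\theta}n\Big)\log\frac2\delta}$$
*up to absolute constants. Adaptive procedures can reduce it by at most a factor $C(\log2n)^{1/4}$.*

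Both theorems also hold for smaller $s$, but we do not claim that they match there.

## 6. Proofs of main results

**Proof of Proposition 3.1.** By (2.1), $f(\sigma)\le\min\{\sigma,c\sigma^2/4\}$, which gives $F_{ij}\le\alpha$. Next,
$$a_k\le\Big(\sum_{l_1<\dots<l_k}\sigma_{l_1}\cdots\sigma_{l_k}\Big)^2\le\frac1{k!^2}.$$
The bound on $\log D$ follows from $\log(1+z^2)\le\min\{z,z^2\}$ for $z\ge0$.

It suffices to prove (3.1) for a single singular value $\sigma$. Both sides vanish at $\sigma=0$. Their derivatives in $\sigma$ agree because
$$\int_0^1\frac{\sqrt{1-y^2}}{1+uy^2}\,dy=\frac\pi{2(1+\sqrt{1+u})},\qquad u\ge0.\qquad\square$$

**Proof of Proposition 3.3.** We allow reading errors of variance at most $1$ throughout. For integers $r,q\ge1$, the arithmetic–geometric mean inequality gives
$$\|\chi^2_r\|_q=\big(r(r+2)\cdots(r+2q-2)\big)^{1/q}\le r+q-1.\tag{6.1}$$

*(i) Inner products of the paths.* Define
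$$Z=[\langle\xi_k,\zeta_l\rangle_{L^2(\nu)}]_{k,l\le b},\qquad Q(\tau)=\det(I+\tau^2b^{-2}ZZ^T),\qquad\bar Q(\tau)=\mathbb EQ(\tau).$$
The singular value decomposition of $C_{K^i}^{1/2}C_{K^j}^{1/2}$ shows that $Z$ has the law of $G\operatorname{diag}(\sigma)H^T$. Here $G,H$ are independent arrays of standard normal variables with $b$ rows.

Let $B$ be positive and trace class, with eigenvalues $\beta_l$, and let $k\le b$. By rotation invariance and the Cauchy–Binet formula, $e_k(GBG^T)$ has the law of
$$\sum_{|E|=k}\det(G_E^TG_E)\prod_{l\in E}\beta_l,$$
where $G_E$ consists of the columns indexed by $E$. Each determinant is distributed as a product of independent variables $\chi_b^2,\dots,\chi^2_{b-k+1}$. Minkowski's inequality and (6.1) give
$$\mathbb Ee_k(GBG^T)=(b)_ke_k(B),\qquad\|e_k(GBG^T)\|_4\le\rho_k(b)_ke_k(B),\qquad\rho_k=\prod_{r=1}^3\frac{b+r}{b-k+r}.$$
Apply this first to $G$, conditionally on $H$, and then to $H$. The result is
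$$\mathbb Ee_k(ZZ^T)=(b)_k^2a_k,\qquad\|e_k(ZZ^T)\|_4\le\rho_k^2(b)_k^2a_k.\tag{6.2}$$
In particular $\bar Q(\tau)=\sum_{k\le b}((b)_k/b^k)^2a_k\tau^{2k}$, and $1\le\bar Q\le D$.

Let $|\tau|\le b/8$. For $k\le b/2$ we have $\rho_k\le8$. For $k>b/2$ we have $\rho_k\le(2k)^3$ and $a_k\tau^{2k}\le(e/4)^{2k}$. Therefore
$$\|Q(\tau)\|_4\le64\,\bar Q(\tau)+\sum_{k\ge1}(2k)^6(e/4)^{2k}\le C\bar Q(\tau).\tag{6.3}$$

*(ii) The mean of $P$.* By the Schur complement formula,
$$P(\tau)=\det\begin{pmatrix}I&\tau A\\-\tau A'^T&I\end{pmatrix}=\det\Big(I+\sum yz^T\Big).$$
A point of the first list contributes $y=(\tau/\mu)(u_x,0)$ and $z=(0,v_x)$. A point of the second list contributes $y=-(\tau/\mu)(0,v_x)$ and $z=(u_x,0)$.

Given the paths, the pairs $(y,z)$ form a Poisson process of total intensity $2\mu$. Almost surely it satisfies the moment condition of Lemma 7.1. Both $A$ and $A'$ have conditional mean $Z/b$, so the matrix in that lemma is
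$$M=\begin{pmatrix}I&\tau Z/b\\-\tau Z^T/b&I\end{pmatrix}.$$
It follows that $\mathbb E[P(\tau)\mid\text{paths}]=\det M=Q(\tau)$. By (6.2), the first sum in (3.2) has mean $\sum_{k\le b}a_kt^{2k}$. Also $\|M^{-1}\|\le1$, because $M-I$ is skew-symmetric.

*(iii) Replacing unread values by Gaussian noise.* Put $p=b^{-1/2}$, and condition on the two lists of points. Let $e$ range over all coordinates of all the vectors $u_x,v_x$, where a point listed twice counts twice. Let $g_e$ be the true path value belonging to $e$. Given the paths, the coordinates are independent, with means $pg_e$ and variances at most $p(g_e^2+1)$.

Regard $P(\tau)$ as a polynomial $\mathcal P$ in these coordinates. By Cauchy–Binet, it is a linear combination of products of a minor of $A$ and a minor of $A'$. Each such minor is in turn a linear combination of products of a minor of $[u_x]_x$ and a minor of $[v_x]_x$. So a monomial of $\mathcal P$ contains at most one coordinate from any given path and list.

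In particular, $\mathcal P$ is affine in each coordinate. Expanding around the means and using orthogonality gives
$$\mathbb EP(\tau)^2\le\sum_Ep^{|E|}\,\mathbb E\Big[(\partial_E\mathcal P)(pg)^2\prod_{e\in E}(g_e^2+1)\Big],$$
where $E$ ranges over sets of coordinates. We remove the factors $g_e^2+1$ one path at a time, conditioning on all the other paths.

- If $E$ contains exactly one coordinate $e$ of the path, then $X=(\partial_E\mathcal P)(pg)$ is affine in that path. So $X=x_0+X_1$, where $x_0$ is constant and $(X_1,g_e)$ is centered Gaussian. Hence $\mathbb E[X^2g_e^2]\le x_0^2+3\mathbb EX_1^2$, and $\mathbb E[X^2(g_e^2+1)]\le4\mathbb EX^2$.
- If $E$ contains two coordinates $e,e'$ of the path, then $X$ does not depend on that path, and $\mathbb E(g_e^2+1)(g_{e'}^2+1)\le6\le4^2$.
- If $E$ contains more than two, then $X=0$.

Consequently,
$$\mathbb EP(\tau)^2\le\sum_E(4p)^{|E|}\,\mathbb E(\partial_E\mathcal P)(pg)^2=\mathbb E\widetilde P(\tau)^2.$$
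Here $\widetilde P$ is $\mathcal P$ evaluated at the coordinates $pg_e+2\sqrt p\,\omega_e$, with independent standard normal $\omega_e$.

*(iv) The second moment for $|\tau|\le b/8$.* Write $\xi(x)=(\xi_k(x))_{k\le b}$, and likewise $\zeta(x)$. Given the paths and the points, the modified vectors $\tilde u_x,\tilde v_x$ are independent. Moreover,
$$\|\mathbb E\,\tilde u_x\tilde u_x^T\|_{\rm HS}=\|b^{-1}\xi(x)\xi(x)^T+4b^{-1/2}I_b\|_{\rm HS}\le4+|\xi(x)|^2/b,$$
and similarly for $\tilde v_x$. The matrix $M$ is unchanged.

Apply Lemma 7.1 to $\widetilde P$. In its $r$-th term, fix the $r$ points and the lists they belong to, and apply Lemma 7.2 with $B=M^{-1}$. This gives
$$\mathbb E[\widetilde P(\tau)^2\mid\text{paths}]\le Q(\tau)^2\sum_{r=0}^{2b}\Big(\frac{2\tau^2Y}\mu\Big)^r,\qquad Y=\int\Big(4+\frac{|\xi(x)|^2}b\Big)\Big(4+\frac{|\zeta(x)|^2}b\Big)d\nu(x).$$
Minkowski's inequality, independence and (6.1) yield $\|Y\|_{4b}\le81$. Hence $\mathbb E[Q^2Y^r]\le81^r\|Q\|_4^2$ for $r\le2b$. Since $162\tau^2/\mu\le1/2$, the bound (6.3) implies
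$$\|P(\tau)\|_2\le C\bar Q(\tau),\qquad|\tau|\le b/8.\tag{6.4}$$

*(v) Rescaling the coefficients.* By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $2b$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2z)^{2b}$ at each $z\ge1$. Apply this, after rescaling, to $\tau\mapsto\mathbb E[XP(\tau)]$ for each $X$ with $\|X\|_2=1$. With (6.4) and $\bar Q(b/8)\le e^{b/8}$, we obtain
$$\|P(\tau)\|_2\le C\bar Q(\tau)+Ce^{b/8}(16\tau/b)^{2b}\qquad\text{for all }\tau\ge0.\tag{6.5}$$

Let $\Gamma,\Gamma'$ be auxiliary independent $\mathrm{Gamma}(b+1,1)$ variables, and put $\tau=tb/\sqrt{\Gamma\Gamma'}$. For $k\le b$ we have $\mathbb E\Gamma^{-k}=1/(b)_k$. The first sum in (3.2) therefore equals $\mathbb E_\tau P(\tau)$, and $\mathbb E_\tau\bar Q(\tau)\le D(t)$. For $t\le b/64$, Minkowski's inequality and (6.5) give
$$\|\mathbb E_\tau P(\tau)\|_2\le CD(t)+Ce^{b/8}\frac{(16t)^{2b}}{b!^2}\le CD(t)+Ce^{b/8}(e/4)^{2b}\le CD(t).$$

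*(vi) The last term of (3.2).* Expanding both determinants shows that
$$\mathbb E\big[\det[\xi_l(x_r)]\det[\zeta_l(x_r)]\,\big|\,\text{paths}\big]=k!\det[\langle\xi_l,\zeta_r\rangle]_{l,r\le k}.$$
Reading errors do not change this mean. By (6.2) with $b=k$, we get $\mathbb EW_k=a_k$. The last term of (3.2) thus has mean $\sum_{k>b}a_kt^{2k}$, and $\widehat D$ is unbiased.

Apply Hadamard's inequality to the four determinants, with one row for each path. Given the points, the paths are independent, and each of the $2k$ paths contributes a factor at most $6k^2$ to the second moment. Hence $\|W_k\|_2\le k!^{-4}(6k^2)^k\le(6e^4/k^2)^k$. For $k>b\ge64t$, this gives $t^{2k}\|W_k\|_2\le12^{-k}$. The second moment of the last term is then at most $\sum_{r\ge1}2^r144^{-(b+r)}\le1$. Together with (v), this proves the first variance bound.

Finally, let $b=64$ and $t\le1$. The first sum in (3.2) is an even polynomial of degree at most $128$ with constant term $1$. Its $L^2$ norm is at most $C$ on $[0,1]$, so by interpolation its coefficients have $L^2$ norm at most $C$. The last term has $L^2$ norm at most $t^2$. Thus $\|\widehat D(t)-1\|_2\le Ct^2$. $\square$

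The passage from $\nu$ to $\nu_{\mathbf X}$ is a convexity argument. Let $S_{\mathbf X}$ be the value of $S$ when $\nu$ is replaced by $\nu_{\mathbf X}$.

**Lemma 6.1.** *With probability at least $1-\delta/2$,*
$$|S_{\mathbf X}-S|\le8\alpha\sqrt{\frac{2\log(12/\delta)}m}+\frac{4\alpha\theta}m.$$

*Proof.* Following [1, Proposition 4.1], write $F_{ij}=\Phi(R)$, where $R=\int K^i_x\otimes K^j_x\,d\nu(x)$ acts between the two reproducing kernel Hilbert spaces. This holds for every $\nu$. Indeed $R=J_i^*J_j$ and $C_{K^i}=J_iJ_i^*$, where $J_i$ is the natural map into $L^2(\nu)$. The empirical version $R_{\mathbf X}$ is an average of $m$ independent rank-one operators with norm at most $1$ and mean $R$.

Let $A,B$ be self-adjoint and trace class, with orthonormal eigenbases $(\phi_k),(\psi_l)$ and eigenvalues $(\lambda_k),(\lambda'_l)$. Then
$$\operatorname{tr}[f(B)-f(A)-f'(A)(B-A)]=\sum_{k,l}\langle\phi_k,\psi_l\rangle^2\big[f(\lambda_l')-f(\lambda_k)-f'(\lambda_k)(\lambda'_l-\lambda_k)\big].$$
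By (2.1), this lies between $0$ and $\frac c4\|B-A\|_{\rm HS}^2$ (Klein's inequality). We apply it to the dilations $\widetilde R=\begin{pmatrix}0&R\\R^*&0\end{pmatrix}$, for which $\Phi(R)=\frac12\operatorname{tr}f(\widetilde R)$. Taking expectations gives
$$0\le\mathbb E\Phi(R_{\mathbf X})-\Phi(R)\le\frac c{4m}=\frac{\alpha\theta}m.$$

The lower bound in Klein's inequality also shows that $\Phi$ is Lipschitz in trace norm on $\{\|R\|\le1\}$, with constant $f'(1)\le2\alpha$. Changing one point therefore changes $\Phi(R_{\mathbf X})$ by at most $4\alpha/m$. Now apply McDiarmid's inequality to each of the three pairs $(i,j)$, with failure probability $\delta/6$. $\square$

**Proof of Theorem 4.1.** If $s_0<4^L$, then $s\le C\theta^2$, and (4.3) follows from $|S|\le2\alpha$. Assume from now on that $s_0\ge4^L$, and condition on $\mathbf X$. We apply the results of Section 3 to $\nu_{\mathbf X}$.

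*(i) Budget.* We have $r_l\le2s_0w_l4^{-l}$. The expected numbers of paths and readings in the plan of one run are therefore at most
$$Cs_0\sum_lw_l2^{-l}\le C_2s_0\qquad\text{and}\qquad Cs_0\sum_lw_l2^{l/2}\le C_2s_0\sqrt\theta.\tag{6.6}$$
The first bound uses $w_l\le(1+l)^3$, and the second uses $w_l\le(1+L-l)^3$. By Markov's inequality, a run is cancelled with probability at most $1/16$.

There are at most $7\log(2/\delta)$ runs. Together they use at most $s\log(2/\delta)\le N$ paths and at most $s\sqrt\theta\log(2/\delta)\le n$ readings.

*(ii) One run without cancellation.* Give the run an unlimited supply of paths, and fix $t\in I_l$. By Proposition 3.3 and Chebyshev's inequality, each group average lies in $[D(t)/2,3D(t)/2]$ with probability at least $7/8$. By Hoeffding's inequality, $\mathrm{med}(t)$ lies in this interval with probability at least $1-e^{-r_l/4}$.

On that event, $\max\{1,\mathrm{med}(t)/2\}\in[D(t)/4,D(t)]$. Since $\log D(t)\le\min\{t,t^2\}$, it follows that
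$$|\hat\ell(t)-\log D(t)|\le4\,|\mathrm{mean}(t)/D(t)-1|.$$
Off that event, the error is at most $\min\{t,t^2\}$. Therefore
$$\mathbb E|\hat\ell(t)-\log D(t)|\le\min\{1,t^2\}\,r_l^{-1/2}+\min\{t,t^2\}\,e^{-r_l/4}.$$
Insert this into (3.1). Levels $l\ge1$ occur only if $c>1$, so
$$\mathbb E|\widehat F_{ij}-F_{ij}|\le\min\{1,c\}\sum_{l=0}^L\big(2^{-l}r_l^{-1/2}+e^{-r_l/4}\big)\le C\alpha\big(s_0^{-1/2}+e^{-s_04^{-L}/4}\big).$$
The last step uses $\sum_lw_l^{-1/2}\le C$ and $s_04^{-L}\ge1$.

*(iii) Conclusion.* By Markov's inequality and (i), with probability at least $7/8$ a run is not cancelled and its distance from $S_{\mathbf X}$ is bounded as in (4.3). Given $\mathbf X$, the runs are independent. By Hoeffding's inequality, their median obeys the same bound with probability at least $1-\delta/2$.

Since $m\ge s\log2\ge s_0\ge\theta^2$, Lemma 6.1 gives $|S_{\mathbf X}-S|\le C\alpha/\sqrt s$ with probability at least $1-\delta/2$. This proves (4.3).

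For (4.4), put $z=s/(C\theta^2)$. Then $\sqrt s\,e^{-z}\le\sqrt C\,\theta e^{-z/2}\le\sqrt C$ whenever $z\ge2\log\theta$. $\square$

**Proof of Corollary 4.2.** Run Algorithm 1 with $N=m$ and $n=\lceil\sqrt\theta\,m\rceil$. Different blocks use different paths. The readings of a block can therefore be simulated from the Gram matrices of its own points. For a block of size $b$, these have $O(b^4)$ entries in expectation. The expected total is at most $C\log(2/\delta)\,s_0\sum_lw_l4^l\le C\theta^2m$. $\square$

**A family of hard kernels.** Put $d=\lfloor\theta\rfloor$. Fix $p\in[1/2,3/4]$ and an integer $M\ge\max\{n,d\}$. Give each *cell* $x\in\{1,\dots,M\}$, independently,

- a *type* $\iota_x\sim\mathrm{Bernoulli}(p)$, and
- a vector $u_x$ with law $\mathcal N(0,I_d/d)$ conditioned on $|u_x|\le3$.

Fix a nonzero smooth function $0\le\varphi\le1$ with support in $(0,1)$. Given the types and vectors, define a Gaussian process by
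$$\xi^1(t)=\frac1{\sqrt{10}}\sum_{x=1}^M\varphi(Mt-x+1)\,\psi(x),\qquad\psi(x)=\iota_x\langle g,u_x\rangle+\sqrt{2-\iota_x}\;z_x.$$
Here $g\sim\mathcal N(0,I_d)$ and $z_x\sim\mathcal N(0,1)$ are independent, and they are drawn anew for each path. The kernel $K^1$ is smooth and bounded by $1$. Take $K^2=0$, so that $S=\Phi(C_{K^1})$.

The nonzero eigenvalues of $C_{K^1}$ are those of $\frac{\int\varphi^2}{10M}(UU^T+\Lambda)$, where $U$ has rows $\iota_xu_x^T$ and $\Lambda=\operatorname{diag}(2-\iota_x)$. Put $\beta=\frac1{10}\mathbb E|u_x|^2\int\varphi^2$. This is bounded below by an absolute constant: before conditioning $\mathbb E|u|^4\le3$, which gives $\mathbb E|u_x|^2\ge2/3$.

Let $M\to\infty$. By the law of large numbers and Weyl's inequality, the top $d$ eigenvalues converge to $\beta p/d$. The remaining ones are at most $1/M$, so they contribute at most $c/(4M)$ to $S$. Hence $S\to S(p):=d\,f(\beta p/d)$ in probability. Since $c/d\ge4\alpha$, (2.1) yields
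$$S\big(\tfrac{1+h}2\big)-S\big(\tfrac12\big)\ge\alpha h/C,\qquad0\le h\le\tfrac12.\tag{6.7}$$

A reading of path $k$ is a known multiple of some value $\psi_k(x)$. We may let the procedure see $\psi_k(x)$ itself, and assume that it never requests the same value twice. After relabelling paths and cells in order of first use, it reads only paths and cells of index at most $n$. Let $\mathbb P_p$ be the joint law of its internal randomness, the vectors $g_1,\dots,g_n$, and its readings, averaged over the types and the $u_x$.

**Lemma 6.2 (Information in $n$ readings).** *For $0\le h\le1/2$, we have $\mathrm{KL}(\mathbb P_{1/2}\|\mathbb P_{(1+h)/2})\le h^2V$, where $V\le m$ and*
$$V\le Cn/\sqrt d\quad\text{for nonadaptive procedures},\qquad V\le C\Big(1+n\sqrt{\log(2n)/d}\Big)\quad\text{in general}.$$

*Proof.* We work under $p=1/2$. The history includes $g_1,\dots,g_n$ and the internal randomness from the start.

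*(i) Reduction to posterior probabilities.* For any design, the likelihood of the readings factors as $\prod_x[p\,\mathcal L_{1,x}+(1-p)\mathcal L_{0,x}]$. Here $\mathcal L_{\iota,x}$ is the likelihood of the readings in cell $x$ under type $\iota$. In particular, the cells remain independent under the posterior.

Let $\pi_x$ be the posterior probability that cell $x$ has type $1$, and put $B_x=2\pi_x-1$. As readings are made, $B_x$ is a martingale that starts at $0$ and moves only when cell $x$ is read. The final likelihood ratio of $\mathbb P_{(1+h)/2}$ to $\mathbb P_{1/2}$ is $\prod_x(1+hB_x)$.

Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, the asserted bound on $\mathrm{KL}$ holds with $V=\sum_x\mathbb EB_x^2$. Unread cells have $B_x=0$, so $V\le\min\{m,n\}$.

*(ii) The effect of one reading.* Suppose that cell $x$ is about to be read, and write $\pi=\pi_x$. Let $p_1,p_0$ be the predictive densities of the reading under the two types, and put $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. The conditional variance of the increment of $B_x$ is
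$$4\pi^2(1-\pi)^2\int\frac{(p_1-p_0)^2}{\pi p_1+(1-\pi)p_0}\le4\pi(1-\pi)\int\frac{(p_1-p_0)^2}{p_1+p_0}\le8(1-\pi)H^2.$$

Fix an integer $q\ge1$. Call a reading *early* if it is among the first $q$ in its cell. At most $n/q$ cells receive more than $q$ readings. Also, $1-\pi$ is the conditional probability of type $0$. Orthogonality of martingale increments therefore gives
$$V\le\frac nq+8\,\mathbb E\sum_{\substack{\text{early readings in}\\\text{cells of type }0}}H^2.\tag{6.8}$$

*(iii) A bound on $H^2$.* Consider the $j$-th reading in a cell. Let $y\in\mathbb R^{j-1}$ contain the earlier readings there. Let the rows of $G$ be the vectors $g_k$ of the corresponding paths, and let $g$ be the vector of the path about to be read. Put $\Gamma=GG^T/d$ and $\gamma=Gg/d$. The density $p_0$ is $\mathcal N(0,2)$.

Without the restriction $|u|\le3$, the posterior of $u$ under type $1$ would be Gaussian, with covariance at most $I/d$ and mean
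$$\hat u=d^{-1}G^T(I+\Gamma)^{-1}y,\qquad|\hat u|^2\le|y|^2/(4d).$$
The predictive law would be $\mathcal N(\langle g,\hat u\rangle,v)$, where $v=1+|g|^2/d-\gamma^T(I+\Gamma)^{-1}\gamma\ge1$. Its squared Hellinger distance from $p_0$ is at most the minimum of $2$ and the Kullback–Leibler divergence. It is therefore at most
$$\min\{2,\ \langle g,\hat u\rangle^2+(v-2)^2\}.$$

Imposing the restriction changes the posterior, and hence the predictive law, by at most the Gaussian posterior mass of $\{|u|>3\}$ in total variation. This mass is at most
$$\mathbf 1\{|\hat u|>1\}+\mathbb P(\chi_d^2>4d)\le|\hat u|^2+1/d.$$

Put $Z=\langle g,\hat u/|\hat u|\rangle$, using a fixed unit vector if $\hat u=0$. Squared Hellinger distance is at most twice total variation, so the triangle inequality gives
$$H^2\le C\Big[\frac{|y|^2}d(1+Z^2)+\frac1d+\Big(\frac{|g|^2}d-1\Big)^2+|\gamma|^2\Big].\tag{6.9}$$

*(iv) Nonadaptive procedures.* In a cell of type $0$, the variables $y\sim\mathcal N(0,2I)$, $G$ and $g$ are independent. The right side of (6.9) then has mean at most $Cj/d$. By (6.8), $V\le n/q+Cnq/d$. Take $q=\lceil\sqrt d\rceil$.

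*(v) Adaptive procedures.* Put $\ell=\log(2n)$. We may assume $\ell\le d$, since otherwise $V\le n$ suffices.

For each cell $x\le n$, draw independent $\mathcal N(0,2)$ variables $y_{x,1},y_{x,2},\dots$ in advance. If the cell has type $0$, answer its $j$-th reading with $y_{x,j}$. This leaves the law of the experiment unchanged.

Fix a cell $x$ and distinct paths $k_1,\dots,k_r$. Let $Z_j$ be the value of $Z$ computed from $g_{k_1},\dots,g_{k_j}$ and $y_{x,1},\dots,y_{x,j-1}$. Then $Z_1,\dots,Z_r$ are independent standard normal variables, so
$$\mathbb P\Big(\sum_{j\le r}Z_j^2>20r\ell\Big)\le2^{r/2}e^{-5r\ell}\le(2n)^{-4r}.$$
For each $r$ there are at most $n^{r+1}$ choices of the cell and the paths. With probability at least $1-1/n$, the bound $\sum_{j\le r}Z_j^2\le20r\ell$ thus holds for all of them, including those that the procedure selects.

By Bernstein's inequality and $\ell\le d$, with probability at least $1-1/n$ we also have
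$$\big(\langle g_k,g_l\rangle/d-\mathbf 1\{k=l\}\big)^2\le C\ell/d\qquad\text{for all }k,l\le n.$$

On these two events, (6.9) shows that a cell of type $0$ with $r\le q$ early readings contributes at most
$$C\frac{q\ell}d\sum_{j\le r}(1+y_{x,j}^2)$$
to the sum in (6.8). Given the history and the types, each reading in a cell of type $0$ has second moment $2$. These contributions therefore have total mean at most $Cnq\ell/d$. The complement of the two events contributes at most $2n\cdot2/n=4$.

Hence $V\le n/q+Cnq\ell/d+32$. Take $q=\lceil\sqrt{d/\ell}\rceil$. $\square$

**Proof of Theorem 5.1.** Suppose that two laws have Kullback–Leibler divergence at most $\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality [7, Theorem 2.2], every test between them errs under one of the two with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\delta^{1/4}$. This exceeds $\delta$ when $\delta\le1/8$.

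Let $\bar V$ be one of the applicable upper bounds on $V$ in Lemma 6.2. These bounds do not depend on $M$. Put
$$h=\tfrac12\min\Big\{1,\sqrt{\log(1/\delta)/\bar V}\Big\}.$$
Suppose that, for every kernel in the family, the procedure has error below a quarter of the gap in (6.7) with probability at least $1-\delta$. Choosing whichever of $S(\frac12)$ and $S(\frac{1+h}2)$ is nearer to $\widehat S$ then gives a test. Both of its error probabilities are at most $\delta+o(1)$ as $M\to\infty$, which is a contradiction. So for some kernel, with probability greater than $\delta$,
$$|\widehat S-S|\ge C^{-1}\alpha\min\Big\{1,\sqrt{\log(1/\delta)/\bar V}\Big\}.\tag{6.10}$$

Next compare the constant kernels $K^1=\frac12$ and $K^1=\frac{1+h}2$, again with $K^2=0$. The laws of $N$ entire paths have divergence at most $Nh^2$. By (2.1), the two values of $S$ differ by at least $\alpha h/C$. Hence (6.10) also holds with $\bar V=N$.

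Taking the smallest of the three choices of $\bar V$ proves the theorem. In the adaptive case, the additive constant in Lemma 6.2 is absorbed by the minimum with $1$. $\square$

## 7. Second moments of random determinants

This section proves the two general facts used for Proposition 3.3. The first-moment identity below is known [5].

**Lemma 7.1.** *Let $\Pi$ be a Poisson process on $\mathbb R^D\times\mathbb R^D$ with finite intensity $\lambda$ satisfying $\int|y|^2|z|^2d\lambda<\infty$. Put*
$$\Delta=\det\Big(I+\sum_{(y,z)\in\Pi}yz^T\Big),\qquad M=I+\int yz^Td\lambda.$$
*Then $\mathbb E\Delta=\det M$. If $M$ is invertible, then*
$$\mathbb E\Delta^2=(\det M)^2\sum_{r=0}^D\frac1{r!}\int\big(\det[z_k^TM^{-1}y_l]_{k,l\le r}\big)^2\,d\lambda^{\otimes r}.$$

*Proof.* Fix a matrix $B$, and let $\partial^r$ be the $r$-th derivative of $\det$ at $B$. For matrices $X_k$ of rank at most one, $\det(B+\sum_kt_kX_k)$ is affine in each $t_k$. Hence
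$$\det\Big(B+\sum_kX_k\Big)=\sum_{r\le D}\frac1{r!}\sum_{k_1,\dots,k_r\text{ distinct}}\partial^r(X_{k_1},\dots,X_{k_r}).$$
This expansion and the moment assumption show that $\Delta$ is square integrable. The $r$-th factorial moment measure of $\Pi$ is $\lambda^{\otimes r}$, so Taylor's formula gives
$$\mathbb E\det\Big(B+\sum_\Pi yz^T\Big)=\det\Big(B+\int yz^Td\lambda\Big).$$

If fixed points $(y_k,z_k)$, $k\in E$, are added to $\Pi$, the mean of $\Delta$ therefore becomes
$$\det M\cdot\det\big(I+[z_k^TM^{-1}y_l]_{k,l\in E}\big).$$
Let $\nabla^r\Delta$ be the $r$-fold difference of $\Delta$ under the addition of $r$ given points. Expansion in principal minors and inclusion–exclusion show that
$$\mathbb E\nabla^r\Delta=\det M\cdot\det[z_k^TM^{-1}y_l]_{k,l\le r}.$$
This vanishes for $r>D$. Finally, every square integrable Poisson functional satisfies the Fock space identity $\mathbb E\Delta^2=\sum_{r\ge0}\frac1{r!}\int(\mathbb E\nabla^r\Delta)^2d\lambda^{\otimes r}$ [12, Theorem 18.6]. $\square$

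**Lemma 7.2.** *Let $y_1,\dots,y_r,z_1,\dots,z_r$ be independent random vectors in $\mathbb R^D$, with second moment matrices $Y_k=\mathbb Ey_ky_k^T$ and $Z_k=\mathbb Ez_kz_k^T$. If $\|B\|\le1$, then*
$$\mathbb E\big(\det[z_k^TBy_l]_{k,l\le r}\big)^2\le r!\prod_{k=1}^r\|Y_k\|_{\rm HS}\|Z_k\|_{\rm HS}.$$

*Proof.* Let $\mathcal A$ be the orthogonal projection of $(\mathbb R^D)^{\otimes r}$ onto the antisymmetric tensors. Define
$$\Psi(Y_1,\dots,Y_r)=r!\,\mathcal A(Y_1\otimes\dots\otimes Y_r)\mathcal A.$$
The determinant equals $r!\langle\mathcal A(z_1\otimes\dots\otimes z_r),B^{\otimes r}\mathcal A(y_1\otimes\dots\otimes y_r)\rangle$. By independence, its second moment is
$$\operatorname{tr}\big[\Psi(Z_1,\dots,Z_r)B^{\otimes r}\Psi(Y_1,\dots,Y_r)(B^T)^{\otimes r}\big]\le\|\Psi(Z_1,\dots,Z_r)\|_{\rm HS}\,\|\Psi(Y_1,\dots,Y_r)\|_{\rm HS}.$$

The map $\Psi$ is symmetric and multilinear on the Hilbert space of symmetric matrices. On the diagonal,
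$$\|\Psi(Y,\dots,Y)\|^2_{\rm HS}=r!^2e_r(Y^2)\le r!\,\|Y\|_{\rm HS}^{2r}.$$
Banach's theorem [2] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Apply it to $\langle\Psi(\cdot),W\rangle_{\rm HS}$ for each $W$ of unit norm. This gives $\|\Psi(Y_1,\dots,Y_r)\|_{\rm HS}\le\sqrt{r!}\prod_k\|Y_k\|_{\rm HS}$, and likewise for the $Z_k$. $\square$
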